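\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Concavity and the Limits of Learning with Message-Passing Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask which message-passing algorithms can be trained efficiently, by any method. We consider norm-product belief propagation on factor graphs with covering numbers of mixed signs, a family that includes convex, fractional and loopy belief propagation. Its entropy approximation is concave exactly when a density of the covering numbers, which we call the load, is at most one. Below this threshold, convex learning succeeds in polynomial time. We prove that every factor graph above the threshold, however slightly, generates learning problems that are as hard as breaking RSA. In these problems the labels are fully observed and are drawn from the model. At the true parameters message passing converges, and after logarithmically many rounds its node beliefs are exponentially close to the true marginals. Nevertheless, no polynomial-time learner does better than guessing, whatever predictor it outputs. The proof shows that any violation of concavity lets the messages store a bit, and uses it to hide a computation that leaves no trace in the labels.
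\end{abstract}

\section{Introduction}

Structured prediction assigns to an object $x$ a label $y=(y_1,\dots,y_n)$ whose elements depend on each other, such as the pixels of a segmentation. The dependencies are described by a graphical model. Exact inference is usually out of reach, so the predictor that is actually used is a message-passing algorithm, and the purpose of learning is to find parameters with which this algorithm predicts well.

\citet{Hazan12} organize these algorithms by the covering numbers of their entropy approximations. When the numbers are nonnegative, learning and inference blend into one convex program. When they have mixed signs, as in loopy belief propagation, the same updates are only known to reach a stationary point if they converge. That paper closes by asking which other frameworks allow one to learn directly for the inference procedure, in the spirit of learning to reason \citep{Khardon97}.

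Some training rules are known to fail without concavity. The perceptron can diverge even when there are parameters with which belief propagation labels all the data correctly \citep{Kulesza07}, and Bethe likelihood can fail to match the empirical moments \citep{Heinemann11}. These results leave room for a better rule. Indeed, it is common to differentiate the prediction error through the message updates \citep{Stoyanov11,Domke13}. One may thus suspect that concavity is only a convenience of the analysis.

We show that it marks a computational threshold. When the entropy approximation is concave with an inverse polynomial margin, convex learning recovers the predictor, by a standard argument. Our main result is the converse, Theorem \ref{thm:main}. Take any finite factor graph whose entropy approximation is not concave, and join copies of it by long paths. Under the RSA assumption, message passing on the resulting graphs cannot be trained in polynomial time. This holds although the model is correctly specified, no variable is hidden, and message passing is fast and essentially exact at the true parameters. For example, with edge covering number $\rho\le1$ on graphs of maximum average degree $\bar d$, learning is easy when $\rho\bar d<2$ and hard when $\rho\bar d>2$.

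Section \ref{sec:bg} describes the algorithms and the learning problem, and Section \ref{sec:concave} treats concave entropies. Section \ref{sec:memory} contains the main construction, a stable and writable memory inside an arbitrary non-concave factor graph. We derive the hardness of learning in Section \ref{sec:hard} and extend it in Section \ref{sec:ext}. We end with related work and the limits of our results.

\section{Background}
\label{sec:bg}

A factor graph has nodes $i=1,\dots,n$ with finite label sets, and factors $\alpha$, which are sets of at least two nodes. Both are called regions. The features of a region $r$ are given by a table of vectors $\phi_r(x,y_r)$. Parameters $w$ define the potentials $\theta_r(y_r)=w^\top\phi_r(x,y_r)$, the score $\theta(y)=\sum_r\theta_r(y_r)$, and the Gibbs distribution, which is proportional to $\exp(\theta(y)/\epsilon)$ for a temperature $\epsilon>0$.

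\subsection{Message passing with covering numbers}

A \emph{weighted} factor graph has covering numbers $c_\alpha>0$ and $c_i\in\mathbb{R}$ such that $\hat c_i=c_i+\sum_{\alpha\ni i}c_\alpha>0$. The norm-product update of node $i$ \citep{Hazan10,Hazan12} computes, for all $\alpha\ni i$,
\begin{equation}
\label{eq:update}
\begin{aligned}
\mu_{\alpha\to i}(y_i)&=\epsilon c_\alpha\log\sum_{y_\alpha\setminus y_i}\exp\Big(\big(\theta_\alpha(y_\alpha)+\sum_{j\in\alpha\setminus i}\lambda_{j\to\alpha}(y_j)\big)\big/\epsilon c_\alpha\Big),\\
\beta_i&=\theta_i+\sum_{\alpha\ni i}\mu_{\alpha\to i},\qquad\qquad
\lambda_{i\to\alpha}=\frac{c_\alpha}{\hat c_i}\,\beta_i-\mu_{\alpha\to i}.
\end{aligned}
\end{equation}
The beliefs are $b_i\propto\exp(\beta_i/\epsilon\hat c_i)$ and $b_\alpha\propto\exp((\theta_\alpha+\sum_{i\in\alpha}\lambda_{i\to\alpha})/\epsilon c_\alpha)$. The state of the algorithm is $\lambda$, taken up to additive constants, and it starts at zero. A \emph{round} updates every node once, either in parallel or in the order of the node indices. Our results hold for both schedules. Loopy belief propagation is the case $c_\alpha=\hat c_i=1$.

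The local polytope consists of the beliefs in which every $b_\alpha$ has the marginals $b_i$. On this polytope define
$$H_c(b)=\sum_r c_rH(b_r),\qquad \Psi_\theta(b)=\langle\theta,b\rangle+\epsilon H_c(b),\qquad A(\theta)=\max_b\Psi_\theta(b).$$
At a fixed point of (\ref{eq:update}) the beliefs $b$ lie in the polytope, and $\theta_i-\sum_\alpha\lambda_{i\to\alpha}=c_i\beta_i/\hat c_i$. It follows that $\Psi_\theta(b')=\Psi_\theta(b)-\epsilon\sum_rc_r\,\mathrm{KL}(b'_r\|b_r)$ for every $b'$ in the polytope. Thus fixed points are stationary points of $\Psi_\theta$.

\subsection{Learning for a message-passing predictor}

The learner knows the weighted graph, the features and the temperature, and receives independent examples $(x,y)$. Let $p_r(x)$ be the true distribution of $y_r$ given $x$, and assume that $\sum_r\max_{y_r}\|\phi_r(x,y_r)\|_2\le R$. Suppose that for some $w^*$ with $\|w^*\|_2\le W$ message passing converges, on every object that occurs, to beliefs $b^*(x)$. Their error is
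$$\zeta=\E\max_r\|b^*_r(x)-p_r(x)\|_1.$$
We call a family of weighted graphs \emph{trainable} if there are a learner and a polynomial $P$ in the size of the tables, $W$, $R$, $1/\epsilon$ and $1/\delta$ with the following property. Whenever $\zeta\le1/P$, the learner returns a predictor $\hat p$ with $\E\frac1n\sum_i\|\hat p_i(x)-p_i(x)\|_1\le\delta$, and both learner and predictor run in time $P$. The predictor may be an arbitrary algorithm.

\section{Concave entropies and efficient learning}
\label{sec:concave}

Define the \emph{load} of a weighted factor graph by
$$L=\max_{S\ne\emptyset}\;\frac{\sum_\alpha c_\alpha\max\{|\alpha\cap S|-1,\,0\}}{\sum_{i\in S}\hat c_i},$$
where $S$ ranges over sets of nodes. The following criterion is due to \citet{Heskes06} and \citet{Loh14}. We include its short proof in this notation.

\begin{lemma}
\label{lem:load}
Suppose that every node has at least two labels. Then $H_c$ is concave if and only if $L\le1$. In that case $H_c(b)-\gamma\sum_iH(b_i)$ is also concave, where $\gamma=(1-L)\min_i\hat c_i$.
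\end{lemma}
\pf The condition $L\le1$ says that $\sum_{i\in S}c_i+\sum_{\alpha:\alpha\cap S\ne\emptyset}c_\alpha\ge0$ for all $S$. If it fails for $S$, let the labels in $S$ be copies of one biased coin and let the other labels be constant. On this segment $H_c$ is a negative multiple of the binary entropy, so it is not concave.

If the condition holds, the weighted form of Hall's theorem gives numbers $a_{\alpha i}\ge0$, for $i\in\alpha$, with $\sum_\alpha a_{\alpha i}=\max\{-c_i,0\}$ and $\sum_ia_{\alpha i}\le c_\alpha$. Then $H_c$ is a nonnegative combination of entropies and conditional entropies $H(b_\alpha)-H(b_i)$, all of which are concave. The condition still holds after subtracting $\gamma$ from every $c_i$. \eop

Let $b(x;w)$ maximize $\Psi_\theta$, and let $\bar\ell(w,x,y)=A(\theta)-\theta(y)$. For nonnegative covering numbers this is the low dimensional loss of \citet{Hazan12}, minimized over the messages and without loss adjustment.

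\begin{theorem}
\label{thm:easy}
Let $L<1$. Given $m$ examples, let $\hat w$ minimize $\sum_{(x,y)}\bar\ell(w,x,y)+\frac C2\|w\|_2^2$ over $\|w\|_2\le W$, where $C=4R\sqrt{2m}/W$. Then
$$\E\sum_i\|b_i(x;\hat w)-b^*_i(x)\|_1^2\le\frac{4WR}{\epsilon\gamma}\Big(\frac3{\sqrt m}+\zeta\Big).$$
Hence every family with $\gamma\ge1/\mathrm{poly}(n)$ is trainable.
\end{theorem}
\pf The loss is convex and $2R$-Lipschitz in $w$. For a convex $G$-Lipschitz loss, the expected risk of the regularized minimizer exceeds that of $w^*$ by at most $CW^2/2m+4G^2/C$ \citep[Section 13.4]{Shalev14}. Here this is at most $6WR/\sqrt m$.

Let $\theta$ and $\theta^*$ be the potentials of $\hat w$ and $w^*$. The stationary point $b^*$ maximizes the concave function $\Psi_{\theta^*}$. Therefore the excess risk equals
$$\E\big[A(\theta)-\Psi_\theta(b^*)\big]+\E\langle\theta-\theta^*,b^*-p\rangle.$$
Entropy is $1$-strongly concave in the $\ell_1$ norm, so by Lemma \ref{lem:load} the first term is at least $\frac{\epsilon\gamma}2\E\sum_i\|b_i(x;\hat w)-b_i^*\|_1^2$. The second term is at least $-2WR\zeta$. This proves the bound. Both $\hat w$ and $b(x;\hat w)$ solve convex programs of polynomial size, and can be approximated to the required accuracy in polynomial time. \eop

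\section{Memory in non-concave message passing}
\label{sec:memory}

Fix a weighted factor graph $G_0$ with load greater than one. From now on the labels are $\pm1$, and constants may depend on $G_0$.

Take a set $S$ whose ratio in the definition of the load exceeds one, and draw in every factor $\alpha$ a path through $\alpha\cap S$. We call the edges of these paths \emph{links}, and give a link $e$ of $\alpha$ the weight $c_e=c_\alpha$. The links form a multigraph on $S$ with $\sum_ec_e>\sum_i\hat c_i$. Some connected component satisfies the same inequality. We call it the \emph{cell}, denote its number of nodes by $q$, and discard the other links.

We use fields $\theta_i(y_i)=h_iy_i$ and potentials $\theta_\alpha=\sum_{e=ij}J_ey_iy_j$, summed over the links of $\alpha$. The nodes of $G_0$ outside the cell get the field $1$. They neither affect nor are affected by the other nodes, and we ignore them. A pairwise factor is a path with one link, so the following description also covers the factors that we add later.

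Up to a constant, a function of $y_i$ is a multiple of $y_i$, so messages are real numbers. Eliminating the variables along the path of $\alpha$ shows that $\mu_{\alpha\to j}$ is the sum of the \emph{link messages} $\nu_{i\to j}$ that enter $j$ on this path, where
\begin{equation}
\label{eq:link}
\nu_{i\to j}=f_e(\lambda_{i\to\alpha}+\nu_{k\to i}),\qquad
f_e(a)=\frac{\epsilon c_e}2\log\frac{\cosh((a+J_e)/\epsilon c_e)}{\cosh((a-J_e)/\epsilon c_e)}.
\end{equation}
Here $k$ is the other neighbor of $i$ on the path, and its term is absent if there is none. We call $a$ the \emph{argument} of the message. Let $\bar f_e(a)$ be $\mathrm{sign}(J_e)$ times the projection of $a$ onto $[-|J_e|,|J_e|]$. The identities $\log2\cosh t=|t|+\log(1+e^{-2|t|})$ and $(\log\cosh)'=\tanh$ give
\begin{equation}
\label{eq:f}
|f_e|\le|J_e|,\quad|f_e-\bar f_e|\le\epsilon c_e,\quad|f_e'|\le1,\quad
|f_e'(a)|\le e^{-2g/\epsilon c_e}\ \text{ if }|a|\ge|J_e|+g,\ g\ge0.
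\end{equation}
In the last case we say that the message is \emph{saturated with margin $g$}.

The updates (\ref{eq:update}) need not be monotone, and with mixed signs they may oscillate. Two local optima of $\Psi_\theta$ therefore do not suffice for a memory. We look for a fixed point at which every link is saturated in at least one direction, so that small errors cannot circulate.

\begin{lemma}
\label{lem:eq}
There are a linear order of the cell, levels $z_i>0$ and couplings $J_e>0$ with the following property. For each link $e=ij$ with $i$ above $j$, put
\begin{equation}
\label{eq:eq}
\nu_{i\to j}=J_e,\qquad\nu_{j\to i}=\min\{J_e,\;c_ez_j-J_e\}.
\end{equation}
Then (a) the messages entering each node $i$ sum to $\hat c_iz_i$, and (b) $c_ez_i-\nu_{j\to i}>J_e$ for each such link.
\end{lemma}
\pf Given a flow on the links, define the surplus of $i$ to be $\frac12\sum_{e\ni i}c_e-\hat c_i$ plus its inflow minus its outflow. The total surplus is $\sum_ec_e-\sum_i\hat c_i>0$. Hence some flow on a spanning tree makes all the surpluses equal and positive. An oriented tree has no cycles, so we can order the nodes so that the flow goes downward.

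Visit the nodes from the bottom to the top. At each node, decrease the entering flows until its surplus or its inflow vanishes. The only other effect is to increase the surplus of higher nodes, so every node has positive surplus when its visit begins. Let $U$ be the set of nodes whose final surplus is positive. They have no inflow. Every other node has zero surplus, and has a link to a higher node because it once had inflow. Move $U$ to the top of the order. The flow still goes downward, and every node outside $U$ still has a link to a higher node.

Let $\varphi_e\ge0$ be the flow on $e$, and set $J_e=c_e/2+\varphi_e$. If all the levels are $1$, the two messages in (\ref{eq:eq}) are $c_e/2+\varphi_e$ and $c_e/2-\varphi_e$. The messages entering $i$ then sum to $\hat c_i$ plus the surplus of $i$.

Now give the $k$-th highest node outside $U$ the level $1-kt$, for a small $t>0$. Visit these nodes from the bottom to the top, and restore (a) at each of them by adjusting the coupling of one link to a higher node. This does not change the messages that enter the nodes already visited. All the adjustments tend to zero with $t$, so the couplings remain positive.

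Links inside $U$ carry no flow, and we keep both of their messages equal to $J_e=c_e/2$. Define $z_i$ for $i\in U$ by (a). For small $t$ these levels exceed $1$, because the surpluses were positive. Thus (\ref{eq:eq}) and (b) hold on the links inside $U$. On every other link, (\ref{eq:eq}) does not involve the levels of $U$, and $z_i>z_j$. Hence $c_ez_i-\nu_{j\to i}\ge J_e+c_e(z_i-z_j)>J_e$. \eop

The basin of this fixed point may be very small. To reach it, we apply a large input and withdraw it in small steps. The \emph{input} $u_i$ of a node of the cell is its field plus the messages that it receives from factors outside $G_0$. In the next lemma it may change arbitrarily between updates, within the stated bounds.

\begin{lemma}
\label{lem:write}
There are constants $\eta,g>0$ and vectors $u^0,\dots,u^M$ with $u^M=0$ such that the following holds for $\epsilon\le\eta$ and $\sigma\in\{\pm1\}$. Start from any state and divide the rounds into consecutive stages $0,\dots,M$, of which the last is infinite. Assume that
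\begin{enumerate}
\item each stage $k<M$ ends with $q+2$ rounds in which $|u_i-\sigma u^k_i|\le\eta$ for all $i$;
\item throughout each stage $k\ge1$ we have $|u_i-\sigma u^k_i|\le|u^k_i-u^{k-1}_i|+\eta$ for all $i$.
\end{enumerate}
Then throughout stage $M$ we have $\sigma\beta_i\ge g$ for all $i$, and the state of the cell stays in a box on which all the downward messages are saturated with margin $g$.
\end{lemma}
\pf By symmetry assume $\sigma=1$. For $s\ge1$, let $\nu(s)$ be given by (\ref{eq:eq}) with the levels $sz_i$ and the same couplings. Let $\mu_{\alpha\to i}(s)$ be the sum of these messages that enter $i$ within $\alpha$, and define
$$\lambda_{i\to\alpha}(s)=sc_\alpha z_i-\mu_{\alpha\to i}(s),\qquad u_i(s)=s\hat c_iz_i-\sum_\alpha\mu_{\alpha\to i}(s).$$
These are continuous in $s$, and $u(1)=0$ by Lemma \ref{lem:eq}(a).

We first check that $\lambda(s)$ is a fixed point for the input $u(s)$ when $f_e$ is replaced by $\bar f_e$. By induction along the path of a factor, the argument of the message from $i$ to $j$ is $sc_ez_i-\nu_{j\to i}(s)$. For an upward message this is $sc_ez_i-J_e>-J_e$, whose projection is the value in (\ref{eq:eq}). For a downward message it exceeds $J_e$ by
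$$\max\{sc_ez_i-2J_e,\;sc_e(z_i-z_j)\}.$$
This is positive at $s=1$ by Lemma \ref{lem:eq}(b), and is no smaller for $s>1$. So the link messages are $\nu(s)$, and the update gives $\beta_i=s\hat c_iz_i$ and returns $\lambda(s)$. Choose $g$ so that these excesses and all the numbers $\hat c_iz_i$ are at least $2g$.

Next consider the actual updates, and let $\Delta_i=\max_\alpha|\lambda_{i\to\alpha}-\lambda_{i\to\alpha}(s)|$, where $\alpha$ ranges over the factors of $G_0$. By (\ref{eq:f}) there is a constant $\Delta_*>0$ such that, if $\epsilon$ and all the $\Delta_i$ are at most $\Delta_*$, every downward argument is at least $J_e+g$. Every downward message is then within $\epsilon c_e$ of $J_e$. An upward message that enters $i$ is computed by (\ref{eq:link}) along a chain of nodes below $i$, which begins at an end of the path or with a downward message. Hence an update of $i$ gives
\begin{equation}
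\label{eq:tri}
\max\big\{\Delta_i^{\rm new},\,|\beta_i-s\hat c_iz_i|\big\}\le C_0\Big(|u_i-u_i(s)|+\epsilon+\max_{j\text{ below }i}\Delta_j\Big),
\end{equation}
with a constant $C_0\ge1$ that does not depend on $s$.

Let ${\cal B}(s,\delta)$ be the box in which the $k$-th lowest node has $\Delta_i\le(3C_0)^k\delta$. Choose $\eta$ so that $2\eta(3C_0)^q\le\min\{\Delta_*,g\}$. Inequality (\ref{eq:tri}) has two consequences. If the inputs are within $2\eta$ of $u(s)$, then ${\cal B}(s,2\eta)$ is invariant and every update from it gives $\beta_i\ge g$. If they are within $\eta$ of $u(s)$, then $q$ rounds take ${\cal B}(s,2\eta)$ into ${\cal B}(s,\eta)$. Indeed, by induction the $k$ lowest nodes satisfy the smaller bound from the $k$-th round on.

Choose a large $s_0$, so that all the messages $\nu(s_0)$ equal their couplings. Link messages are bounded, so an update with input within $\eta$ of $u_i(s_0)$ gives $\lambda_{i\to\alpha}\ge s_0c_\alpha z_i-O(1)$ from any state. After one such round every link message is within $\epsilon c_e$ of $J_e$. After a second round the state is in ${\cal B}(s_0,\eta)$, provided that $C_0$ was chosen large enough.

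Finally choose $s_0>s_1>\dots>s_M=1$ so that $u(s)$ and $\lambda(s)$ change by at most $\eta$ in each coordinate between consecutive points, and set $u^k=u(s_k)$. Then ${\cal B}(s_{k-1},\eta)\subset{\cal B}(s_k,2\eta)$. By induction the state stays in ${\cal B}(s_k,2\eta)$ during stage $k\ge1$, and for $k<M$ it ends that stage in ${\cal B}(s_k,\eta)$. The required box is ${\cal B}(1,2\eta)$. \eop

\section{The hardness of learning beyond concavity}
\label{sec:hard}

Fix also an integer $\ell\ge1$ and a number $c>0$, on which constants may now depend. A \emph{$G_0$-network} is obtained from disjoint copies of $G_0$ and isolated nodes by joining pairs of nodes with new paths, each having at least $\ell$ inner nodes. The edges of these paths are pairwise factors with covering number $c$. The nodes of the copies keep their values $\hat c_i$. All other nodes are called \emph{gates} and have $\hat c_i=1$.

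Our network evaluates a circuit on the object and on a key $d$ that is stored in the parameters. It writes the result into cells and then erases everything else. We identify $+1$ with true, and all statements are for large enough sizes.

\begin{lemma}
\label{lem:sim}
Let $F(d,x)\in\{\pm1\}^p$ be computed by a Boolean circuit of fan-in two, size $n_0$ and depth $O(\log n_0)$. Let
$$Q_x(\sigma)=\sum_{j<l}a_{jl}\sigma_j\sigma_l+\sum_ja_j(x)\sigma_j$$
have bounded and efficiently computable coefficients, with each variable in a bounded number of terms. One can construct in polynomial time a $G_0$-network of bounded degree with $n\ge n_0$ nodes, features with $R\le\mathrm{poly}(n)$, and an efficiently computable labeling $y(x,\sigma)$, all independent of $d$, such that for $\epsilon=1$, $w=(1,d)$ and all $d,x$:
\begin{enumerate}
\item[(a)] $y_i(x,\sigma)=\sigma_1$ on a fixed set of $(1-o(1))n$ nodes.
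\item[(b)] Message passing converges. From round $O(\log n)$ on, every node belief gives probability at least $1-2^{-n}$ to the label of that node in $y(x,F(d,x))$.
\item[(c)] The maximizers of the score are the labelings $y(x,\sigma)$ for which $\sigma$ maximizes $Q_x$. If $Q_x(\sigma)$ exceeds all other values of $Q_x$ by at least $1$, then $y(x,\sigma)$ has Gibbs probability at least $1-2^{-n}$.
\end{enumerate}
\end{lemma}
\pf We construct the network at an inverse polynomial temperature $\epsilon$. Dividing the features by $\epsilon$ then gives the same beliefs and the same Gibbs distribution at temperature $1$.

\medskip\noindent\emph{Gates.} All the new links are directed. Let $\Lambda=\max\{16,24/c\}$. A gate $v$ has a strength $K_v$, at most two incoming links with couplings $\pm K_v$, and at most two outgoing links with couplings of magnitude at most $K_v/\Lambda$. Its \emph{drive} is its field plus the messages that arrive on its incoming links. Suppose that at an update the drive has sign $\sigma$ and magnitude at least $K_v/4$. The messages that return on the outgoing links are bounded by their couplings. Hence, for each outgoing link $e$,
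$$\sigma\beta_v\ge K_v/8,\qquad\sigma\lambda_{v\to e}\ge cK_v/8-K_v/\Lambda\ge2K_v/\Lambda.$$
The outgoing messages are therefore saturated with margin $K_v/\Lambda$, and we say that $v$ \emph{emits} $\sigma$.

For small $\epsilon$, a gate with two positive incoming couplings computes AND if its field is $-K_v$ and OR if its field is $K_v$. A gate with one incoming link and no field copies or negates. A gate with no incoming link and field $\pm K_v$ emits a constant. Under either schedule, if the predecessors of a gate emit fixed values in rounds $t,\dots,t'$, then the gate emits the correct value in rounds $t+1,\dots,t'$. One false input fixes an AND, and one true input fixes an OR, whatever the other message is.

\medskip\noindent\emph{The network.} There is one copy of $G_0$ for each output $F_j$, with the couplings of Lemma \ref{lem:eq}. One node of each cell is designated as its port. The remaining parts are as follows. Signals are distributed by balanced binary trees of copy gates, and every connection outside the clock is subdivided by $\ell$ copy gates.
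\begin{enumerate}
\item The \emph{clock} is a directed path $v_0,\dots,v_{(M+1)B}$ with positive couplings, where $B$ is chosen below. The field of $v_0$ is $K_{v_0}$, and the field of every other $v_t$ is $-K_{v_t}/2$. The node indices decrease along the path. Under either schedule $v_t$ therefore reads the message of the previous round, which is zero in round $1$. So $v_t$ emits $-1$ in rounds $1,\dots,t$ and $+1$ afterwards. Let $\tau_k$ be the signal of $v_{kB}$.

\item The \emph{circuit} computes $F$. We first expand it into formulas, which keeps the size polynomial. The bits of $x$ are constant gates. The key bit $d_j$ is a gate $v$ with one incoming link, which carries $\tau_{M+1}$, and with the field $(1+d_j)K_v$. This gate emits $d_j$ while it receives false, and $+1$ once it receives true.

\item For every cell $j$, node $i$ of that cell and $1\le k\le M$ there are two \emph{drivers}, which compute $F_j\wedge\neg\tau_k$ and $F_j\vee\tau_k$. Each is joined to $i$ by a path whose last coupling is $(u_i^{k-1}-u_i^k)/2$. Up to $O(\epsilon)$, together they supply $F_j(u_i^{k-1}-u_i^k)$ when $\tau_k$ is false and $0$ when it is true.

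\item The \emph{weak part} encodes $Q_x$. For each $a_{jl}\ne0$, a path of $\ell$ copy gates leads from the port of cell $j$ to the port of cell $l$, with last coupling $\kappa a_{jl}$. The port of cell $j$ has the field $\kappa a_j(x)$, and the other nodes of the cell have no field. In addition, a subdivided binary tree of copy gates hangs from the port of cell $1$. Its size is of the order of the square of the size of everything else.
\end{enumerate}
Let $D=O(\log n_0)$ bound the length of the directed paths through parts 2 and 3, including their connections to the clock and the cells, and set $B=D+q+3$. In parts 1--3, let $K_v$ be a large constant times $\Lambda^h$, where $h$ is the length of the longest directed path from $v$ within these parts. In the weak part, the links that leave a port have a small constant coupling $\kappa_0$, and the strengths decrease by the factor $\Lambda$ at each step. The constant $\kappa>0$ satisfies $\kappa|a_{jl}|,\kappa|a_j|\le\kappa_0\Lambda^{-\ell}$. We choose $\kappa_0$ so that the weak couplings and the field at a port have total magnitude at most $\frac12\min\{\eta,J_{\min}\}$, where $J_{\min}$ is the least coupling in a cell, and so that $3\kappa_0\le cg/\hat c_i$ at the ports.

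All depths are $O(\log n)$, so all strengths lie between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$. Let $g_*$ be the minimum of $1,g,\kappa,\kappa_0,J_{\min}$ and all the $K_v/\Lambda$, and set $\epsilon=g_*/n^2$. The score is linear in $w=(1,d)$, which defines the features.

Define $y(x,\sigma)$ as follows. The clock is true. The gates of parts 2 and 3 take the values that they compute when all the $\tau_k$ are true. These values do not depend on $d$, since every key gate is then true. Cell $j$ has the constant label $\sigma_j$, the other nodes of the copies of $G_0$ are true, and the weak gates copy their source. The tree gives (a).

\medskip\noindent\emph{The run.} Let stage $k<M$ consist of the rounds $kB+1,\dots,(k+1)B$, and let stage $M$ consist of all later rounds. The drivers with index $k$ supply $F_j(u_i^{k-1}-u_i^k)$ in rounds $D+1,\dots,kB$. They supply zero from round $kB+D+1$ on, whatever the circuit does. In between they supply at most $|u_i^{k-1}-u_i^k|$ in magnitude. Since $\sum_{l>k}(u_i^{l-1}-u_i^l)=u_i^k$, and since the weak part and the $O(\epsilon)$ errors add at most $\eta$, cell $j$ satisfies the assumptions of Lemma \ref{lem:write} with $\sigma=F_j(d,x)$.

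Thus in stage $M$ the port of cell $j$ has $F_j\beta_i\ge g$, and $F_j\lambda_{i\to e}\ge cg/\hat c_i-\kappa_0\ge2\kappa_0$ on its outgoing weak links. The weak gates then copy the correct values. After $\tau_{M+1}$ becomes true, the circuit settles to its final values. So from round $O(\log n)$ on, every $\beta_i$ has the sign of $y_i(x,F(d,x))$ and magnitude at least $g_*$. The belief in the opposite label is at most $\exp(-2g_*/\epsilon\hat c_i)\le2^{-n}$.

\medskip\noindent\emph{Convergence.} Direct the links of each cell downward. The whole network is now acyclic, because weak paths lead from a cell to a cell of larger index. From some round on, the state stays in a convex set on which every message along a link direction is saturated with margin $g_*$. This set is given by the boxes of Lemma \ref{lem:write} and the one-sided bounds on the $\lambda_{v\to e}$.

On this set, the update of $i$ has bounded derivatives and depends on a bounded number of coordinates. Let $j$ be a node that shares a factor with $i$ and is not a descendant of $i$. Its influence on $i$, if any, passes through a message along a link direction. By (\ref{eq:f}) the corresponding derivative is $e^{-\Omega(n^2)}$. Let $\chi_i^t$ be the largest change of a message $\lambda_{i\to\alpha}$ in round $t$, and let $\chi^t=\max_i\chi_i^t$. Under either schedule, the mean value theorem gives
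$$\chi_i^t\le C_1\max_{j\text{ descendant of }i}\max\{\chi_j^t,\chi_j^{t-1}\}+e^{-\Omega(n^2)}\max\{\chi^t,\chi^{t-1}\}$$
for a constant $C_1\ge1$. Substituting this inequality into itself at most $n$ times yields, for large $t$,
$$\chi^t\le nC_1^ne^{-\Omega(n^2)}\max_{t-n\le t'\le t}\chi^{t'}\le\tfrac12\max_{t-n\le t'\le t}\chi^{t'}.$$
Hence $\chi^t\le\frac12\max_{t-n\le t'<t}\chi^{t'}$. The changes decay geometrically, which completes (b).

\medskip\noindent\emph{The score.} We transform an arbitrary labeling into some $y(x,\sigma)$ by changes that each raise the score by at least $g_*$. First set the ignored nodes of the copies of $G_0$ to true. Then correct the gates of parts 1--3 in topological order. When $v$ is reached, its field and its predecessors favor its final label with total weight at least $K_v/2$, so a correction gains at least $K_v-4K_v/\Lambda\ge K_v/2$. The two drivers of each pair now cancel in the score. Next, replace every non-constant cell by the all-true cell. A cell is connected, so this gains at least $2J_{\min}$ inside it and loses at most $J_{\min}$ at its port. Finally, correct the weak gates in topological order.

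The score of $y(x,\sigma)$ is $\kappa Q_x(\sigma)$ plus a term that does not depend on $\sigma$. This identifies the maximizers. Under the gap assumption every other labeling has score lower by at least $g_*$, so their total Gibbs probability is at most $2^ne^{-n^2}\le2^{-n}$. \eop

We use the RSA assumption with exponent $3$, although any fixed exponent would do. Let $N$ be the product of two distinct random primes of equal length that are congruent to $2$ modulo $3$, so that cubing permutes $\mathbb{Z}_N$. Let $\xi$ be uniform in $\mathbb{Z}_N$. The assumption is that no probabilistic polynomial-time algorithm recovers $\xi$ from $N$ and $\xi^3\bmod N$ with non-negligible probability. \citet{Alexi88} proved that then no such algorithm guesses the least significant bit of $\xi$ with non-negligible advantage.

\begin{theorem}
\label{thm:main}
Let $G_0$ be any weighted factor graph whose entropy approximation is not concave. There are efficiently constructible $G_0$-networks of bounded degree, with binary labels, $\epsilon=1$ and $R\le\mathrm{poly}(n)$, and an efficiently samplable random choice of parameters $w^*$ with entries $\pm1$ and of a distribution on objects, with the following properties.
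\begin{enumerate}
\item For every object $x$ that occurs, the Gibbs distribution of $w^*$ gives probability at least $1-2^{-n}$ to a single labeling $y^*(x)$.
\item With the parameters $w^*$, message passing converges. From round $O(\log n)$ on, $b_i(y_i^*(x))\ge1-2^{-n}$ for all $i$.
\item Under the RSA assumption, if a polynomial-time learner receives examples labeled by this Gibbs distribution and outputs a polynomial-time predictor, then in expectation the predictor mislabels at least a fraction $\frac12-o(1)$ of the nodes of a new example.
\end{enumerate}
In particular, under this assumption the family of $G_0$-networks is not trainable.
\end{theorem}
\pf By Lemma \ref{lem:load} the load of $G_0$ exceeds one. Choose $N$ at random, and let $d$ be its decryption exponent, with binary digits $d_j$. Following \citet{Kearns94}, an object $x$ consists of $N$ and the repeated squares $a,a^2,a^4,\dots$ modulo $N$ of a uniform $a\in\mathbb{Z}_N$, one for each digit of $N$. The cube root of $a$ is
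$$\xi=\prod_j\big(a^{2^j}\big)^{d_j}\bmod N.$$
Iterated multiplication and division have efficiently constructible circuits of polynomial size and logarithmic depth \citep{Beame86}. Hence so does the map $(d,x)\mapsto\xi$.

Take also a circuit of logarithmic depth and bounded fan-out, made of AND, NOT and copy gates, which checks on input $(\xi,N,a)$ that $0\le\xi<N$ and $\xi^3\equiv a\pmod N$. Let $F(d,x)$ list the values of all its wires at the value $\xi$ computed above, starting with the least significant bit of $\xi$. Then $F$ has logarithmic depth.

Regard the wires of the checking circuit as variables in $\{0,1\}$. Give an AND gate with inputs $s,t$ and output $o$ the penalty $st-2so-2to+3o$, a NOT gate the penalty $(s+o-1)^2$, and a copy gate the penalty $(s-o)^2$. Add squared penalties that tie the inputs $N,a$ to their values in $x$ and tie the output to $1$. Each penalty vanishes when its constraint holds and is at least $1$ otherwise. Let $Q_x$ be the negative of their sum, written in $\pm1$ variables and without its constant term. The cube root is unique, so $F(d,x)$ is the unique maximizer of $Q_x$, with a gap of at least $1$. Lemma \ref{lem:sim} gives claims 1 and 2, with $w^*=(1,d)$ written in $\pm1$ digits and $y^*(x)=y(x,F(d,x))$.

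For claim 3, suppose that we are given $N$ and a challenge $a$. We can generate examples without knowing $d$. Draw a uniform $\xi'$, form the object $x'$ of its cube, evaluate the checking circuit on $\xi'$ to obtain the wire values $\sigma'$, and output $(x',y(x',\sigma'))$. By claim 1, this is within $2^{-n}$ in total variation of a true example. Run the learner on such examples, apply its predictor to the object of $a$, and output the label that it predicts for a random node of the set in Lemma \ref{lem:sim}(a). The correct label there is the least significant bit of the cube root of $a$. So the expected error on this set is at least $\frac12$ minus a negligible quantity, and claim 3 follows.

Finally, the limiting beliefs lie in the local polytope and the factors have bounded size, so claims 1 and 2 give $\zeta=O(2^{-n})$. If the family were trainable, sampling each label from the learned marginals with $\delta=1/4$ would contradict claim 3. \eop

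\section{Extensions: uniform covering numbers and a single memory}
\label{sec:ext}

For pairwise models, a standard choice is $\hat c_i=1$ with a common edge covering number $\rho$, as in fractional belief propagation \citep{Wiegerinck02}. The load is then $\rho/2$ times the maximum average degree, that is, the largest average degree of a subgraph. The two theorems meet at an explicit threshold.

\begin{corollary}
Fix $0<\rho\le1$ and $\bar d>0$, and consider the graphs of maximum average degree at most $\bar d$. This family is trainable if $\rho\bar d<2$. Under the RSA assumption, it is not trainable if $\rho\bar d>2$. In particular, under this assumption loopy belief propagation is not trainable for any $\bar d>2$.
\end{corollary}
\pf The first claim is Theorem \ref{thm:easy}. For the second, note that $\bar d>2$. Start with a graph of average degree above $\bar d$ and large girth $k$, and delete edges one at a time until the maximum average degree is at most $\bar d$. Before the last deletion the densest subgraph contained a cycle, and so had at least $k$ nodes. The resulting graph $G_0$ therefore has maximum average degree greater than $\bar d-2/k$, which exceeds $2/\rho$ for large $k$.

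Apply Theorem \ref{thm:main} with $c=\rho$. Within any set of nodes, an added path contributes at most $1+1/\ell$ edges for each of its inner nodes in the set. Hence the networks have maximum average degree at most $\max\{\bar d,2+2/\ell\}$, which equals $\bar d$ for large $\ell$. \eop

In Theorem \ref{thm:main}, maximizing the score is itself hard without the key. The obstacle to learning remains when maximizing the score is easy, and one copy of $G_0$ is enough to create it. We use a pseudorandom function with one output bit that is computed from its key and its input in logarithmic depth. Such functions exist if factoring is hard \citep{Naor04}.

\begin{corollary}
Assume that such a function exists, and let $G_0$ have a non-concave entropy approximation. There are $G_0$-networks with a single copy of $G_0$, and a random choice of parameters, for which message passing converges and the maximizers of the score can be listed efficiently without knowing the parameters. Yet every polynomial-time learner errs in expectation on at least a fraction $\frac12-o(1)$ of the labels that message passing assigns to a new uniform object. This holds even if it may query these labels on objects of its choice during training.
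\end{corollary}
\pf Apply Lemma \ref{lem:sim} to the pseudorandom function $F$, with $Q_x=0$ and a random key. The maximizers are $y(x,1)$ and $y(x,-1)$, and message passing selects $y(x,F(d,x))$. A query of the learner is answered by one query to $F(d,\cdot)$. If $F(d,\cdot)$ is replaced by a truly random function, the expected error on the nodes of Lemma \ref{lem:sim}(a) is $\frac12$ up to a negligible term. By pseudorandomness the same holds for $F$. \eop

\section{Related work}

Our starting point is the program with mixed covering numbers in Section 6 of \citet{Hazan12}, together with the question in their conclusion. The principle of learning and predicting with the same strongly concave approximation is due to \citet{Wainwright06}. Theorem \ref{thm:easy} follows this principle and the analysis of Fenchel--Young losses \citep{Blondel20}, and we do not claim it as new. Our contribution is the matching lower bound.

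The closest negative result is that of \citet{Kulesza07}. They introduced the requirement that the data be predictable by the approximate algorithm itself, and showed that the perceptron can still fail with loopy belief propagation. Theorem \ref{thm:main} extends this failure to all efficient learners and to every non-concave choice of covering numbers. \citet{Heinemann11} and \citet{Pitkow11} identify marginals that Bethe learning or stable belief propagation cannot reproduce. In our problems the marginals are reproduced, and the difficulty is to find the parameters. \citet{Watanabe09} relate the convexity of the Bethe free energy to the stability of fixed points. Lemmas \ref{lem:eq} and \ref{lem:write} construct stable fixed points for arbitrary non-concave covering numbers, and show how to reach them from any state.

\citet{Sontag10} show that it is NP-hard to find parameters that separate the data under exact inference. That result restricts the output of the learner to such parameters, and does not promise that inference is efficient at the solution. \citet{Risteski26} use cryptography to construct Ising models whose parameters are easy to learn but from which it is hard to learn to sample. In our setting the true parameters make prediction easy, through a standard inference algorithm.

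Several parts of our construction are borrowed. Supplying repeated squares to make RSA decryption shallow is the idea of \citet{Kearns94}. Simulating directed circuits in symmetric networks by decreasing weights, under the control of a clock, is known from Hopfield networks \citep{Orponen96}. The quadratic penalties for Boolean gates are standard. The new parts are the memory in an arbitrary non-concave factor graph, and its use to erase the computation so that all the variables can be observed.

\section{Conclusion and Discussion}

We have shown that, among norm-product algorithms on factor graphs, efficient learning in the worst case ends where concavity ends. Below the threshold, every fixed point solves a concave program and the labels carry enough information to train it. Above the threshold, a fixed point can record the outcome of a computation of which the labels show nothing else. A general polynomial-time guarantee for training loopy belief propagation, whether by blending or by differentiating through the updates, must therefore restrict the graphs, the features or the data further.

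Our results have limits. Theorem \ref{thm:easy} gives no bound when the load is exactly one, and we leave this case open. The lower bounds rest on cryptographic assumptions, and use specially constructed graphs with potentials of polynomial magnitude. They do not say that training is hard on grids or on natural images. They are proved for undamped updates from zero messages, in parallel or in index order, and for region graphs with two layers. It would be interesting to know whether the same threshold governs deeper region graphs and double-loop algorithms, and which natural conditions on the data exclude the memory that we have used.

\end{document}
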